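\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\w}{\omega}
\newcommand{\ar}{\mathcal{A}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\dr}{\mathcal{D}}
\newcommand{\mr}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\LTL}[1]{\mathrm{LTL}(#1)}
\newcommand{\tX}[1]{\mathtt{X}^{#1}}
\newcommand{\tU}[1]{\mathbin{\mathtt{U}^{#1}}}
\newcommand{\tF}[1]{\mathtt{F}^{#1}}
\newcommand{\tG}[1]{\mathtt{G}^{#1}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\equ}{\Leftrightarrow}
\newcommand{\exptime}{\textsc{exptime}}

\begin{document}
\title{Decentralized Control of Ordinal Automata:\\
from EXPTIME to the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Zeno system with runs of length $\w^k$ has $k$ time scales. We give it
several partially informed controllers, each working on a fixed interval of
scales and restarted at the slower ones. Observation sets are part of the
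input and strategies are arbitrary. If the intervals are disjoint, the control
problem is decidable, and \exptime-complete when the bad behaviors are given
by an ordinal automaton. If the largest intersection of two intervals is one
scale, the problem is $\Sigma^1_2$-complete. Otherwise it is
$\Sigma^2_1$-complete, and some instance is solvable exactly when the
continuum hypothesis holds.
\end{abstract}

\section{Introduction}

\paragraph{Control of Zeno systems.}
Demri and Nowak \cite{DN05} describe a physical system by an automaton on
words of length $\w^k$, and its intended behavior by a formula of the logic
$\LTL{\w^k}$. Their controller is an ordinary machine, which sees some of the
actions and moves once every $\w^{k-1}$ steps. Cachat \cite{Cac06} showed how
to decide whether such a controller exists.

\paragraph{Several controllers.}
This controller uses only the slowest of the $k$ time scales of the system.
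In practice control is often layered, with a fast regulator working below a
slow planner \cite{MAD24}, and it is natural to put controllers on the other
scales too. An ordinary machine on a fast scale has used up its $\w$ steps at
the next Zeno point, where it must be restarted. A controller with limit
transitions can survive that point, and then it works on several consecutive
scales. Thus each controller occupies an interval of scales.

On a single scale, two controllers with private observations make synthesis
undecidable \cite{PR79,PR90}. Does this remain true when one of them is
infinitely faster than the other? And does anything new happen when they go
through a Zeno point together?

\paragraph{Our contribution.}
We determine the complexity of the control problem for every assignment of
intervals to controllers. The observation sets belong to the input and
strategies may have infinite memory. The answer depends only on the
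\emph{overlap}, the largest number of scales common to two controllers
(Theorem~\ref{thm-main}).
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
overlap & control problem & strategies that always suffice\\ \hline
$0$ & decidable & finite-state\\
$1$ & $\Sigma^1_2$-complete & Borel, but not finite-state\\
$\geq 2$ & $\Sigma^2_1$-complete & not even Borel
\end{tabular}
\end{center}
In the first case the problem is \exptime-complete when the bad behaviors are
given by an automaton. So separating the time scales restores decidability,
whatever the controllers observe. In the last case we give a short formula
of $\LTL{\w^2}$ that two controllers can enforce if and only if the continuum
hypothesis (CH) holds. This cannot happen with a smaller overlap
(Corollary~\ref{cor-ch}).

The reason for the threshold is the following. If only one controller keeps
its memory through a Zeno point, a finite summary of the past is all it needs.
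If two controllers do, the specification can play them against each other and
force both to remember an entire infinite sequence, although the specification
itself has finite memory.

\paragraph{Related work.}
Games of ordinal length with perfect information were solved by Rabinovich
\cite{Rab09} and by Cristau and Horn \cite{CH08}. Our summaries combine the
path summaries of \cite{Cac06} with a partial observation version of the game
types of \cite{Rab09}. We know of no work on several partially informed
controllers over ordinals beyond $\w$.

Over $\w$, decidability is classically obtained by ordering the processes
according to their information \cite{PR90,FS05,BMB15}. We need no such order.
Janin \cite{Jan07} proved $\Sigma^1_1$-hardness for two processes with regular
objectives. He states completeness for his model; in ours the problem is not
in $\Sigma^1_1$, already for $k=1$. Our lower bound for overlap~$1$ adapts the
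Turing machine simulation of \cite{PR79,PR90}.

Dependence on set theory is known for isomorphism of $\w$-automatic structures
\cite{HKMN08} (see also \cite{KLL10}) and for determinacy of context-free games
\cite{Fin13}. Satisfiability of HyperCTL$^*$ is $\Sigma^2_1$-complete
\cite{FKTZ21}; that logic can quantify over many executions, whereas our
specifications concern a single one. We borrow the two-prover consistency test
of \cite{FRS94}. The example rests on Sierpi\'nski's form of CH \cite{Sie34},
read as a compression task in the manner of \cite{BHMSY19}.

\paragraph{Plan of the paper.}
Section~\ref{sec-model} defines the problem. Section~\ref{sec-upper} gives the
upper bounds for overlap at most~$1$. Section~\ref{sec-lower} gives the lower
bounds and the classification. The formula for CH is in
Section~\ref{sec-example}. Two technical lemmas and the complexity analysis
are proved in the Appendix.

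\section{Controllers on Several Time Scales}\label{sec-model}

We work in ZFC. Let $k\geq1$, let $\Act$ be a finite set of actions and let
$\Sigma=2^{\Act}$. A \emph{behavior} is a word of length $\w^k$ over $\Sigma$.
For $j\leq k$, a \emph{$j$-block} is an interval of positions of the form
$[\w^j\gamma,\w^j(\gamma+1))$. A $(j+1)$-block is an $\w$-sequence of
$j$-blocks, and we think of this sequence as time at \emph{scale} $j$.

\subsection{Logic and Automata}

Formulas of $\LTL{\w^k}$ are built from actions with Boolean connectives and
operators $\tX{\beta}$ for $\beta<\w^k$ and $\tU{\beta}$ for $\beta\leq\w^k$.
At position $\alpha$, the formula $\tX{\beta}\psi$ says that $\psi$ holds at
$\alpha+\beta$. The formula $\psi\tU{\beta}\psi'$ says that $\psi'$ holds at
$\alpha+\gamma$ for some $\gamma<\beta$, and that $\psi$ holds on
$[\alpha,\alpha+\gamma)$. As usual $\tF{\beta}\psi$ is $\top\tU{\beta}\psi$
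and $\tG{\beta}\psi$ is $\neg\tF{\beta}\neg\psi$.

An \emph{ordinal automaton} $(Q,\Sigma,\delta,E,I,F)$ has a finite set $Q$ of
states, one-step transitions $\delta\subseteq Q\times\Sigma\times Q$, limit
transitions $E\subseteq 2^Q\times Q$ written $P\to q$, and sets $I$ and $F$ of
initial and final states. A \emph{path} on a word $w$ of length $\alpha$ is a
map $r:\alpha+1\to Q$ with two properties. For $\beta<\alpha$ we have
$(r(\beta),w(\beta),r(\beta+1))\in\delta$. For limit $\beta\leq\alpha$ there
is a transition $P\to r(\beta)$, where $P$ is the \emph{cofinal set} at
$\beta$, that is, the set of states visited at an unbounded set of positions
below $\beta$. A path from $I$ to $F$ is an \emph{accepting run}.

Every formula of $\LTL{\w^k}$ \cite{DN05}, and more generally of monadic
second order logic (MSO) \cite{BS73}, can be effectively translated into an
ordinal automaton accepting the same behaviors. The MSO theory of $\w^k$ is
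decidable \cite{BS73}.

\subsection{Control Problem}

\paragraph{Architecture.}
An \emph{architecture} consists of $k$ and of $n\geq1$ intervals of scales
$$J_i=\{l_i,\dots,h_i-1\},\qquad 0\leq l_i<h_i\leq k,\qquad 1\leq i\leq n.$$
Controller $i$ moves at the positions $\w^{l_i}\gamma$, called its
\emph{ticks}, and is restarted at the beginning of every $h_i$-block. The
\emph{overlap} is the maximum of $|J_i\cap J_{i'}|$ over $i\neq i'$, and is
$0$ if $n=1$.

\paragraph{Strategies.}
A \emph{system} consists of an ordinal automaton $\ar_\sr$ over $\Sigma$,
pairwise disjoint sets $C_1,\dots,C_n\subseteq\Act$ of controllable actions,
and sets $O_1,\dots,O_n\subseteq\Act\setminus\bigcup_i C_i$ of observable
actions. A \emph{strategy} $f_i$ for controller $i$ assigns a subset of $C_i$
to every sequence over $2^{O_i}$ whose length is a successor ordinal below
$\w^{h_i-l_i}$. A word $w$ \emph{obeys} $f_i$ if at every tick $\beta$
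$$w(\beta)\cap C_i=f_i\big((w(\beta')\cap O_i)_{\beta'}\big),$$
where $\beta'$ ranges over the ticks $\beta'\leq\beta$ in the same $h_i$-block
as $\beta$. As with the lifting of \cite{DN05,Cac06}, nothing is required
between ticks. Finite messages can be passed from one controller to another,
or across a restart, through the states of $\ar_\sr$.

A strategy is \emph{finite-state} if a deterministic ordinal automaton
computes it, the answer being a function of the state and of the current
observation. When $|J_i|=1$ no limit transition is needed. A strategy is
\emph{Borel} if its restriction to sequences of each fixed length is a Borel
function for the product topology.

A \emph{team} is a tuple $(f_1,\dots,f_n)$, and its \emph{plays} are the
behaviors obeying every $f_i$. The team is \emph{correct} for a formula $\psi$
if every play accepted by $\ar_\sr$ satisfies $\psi$. Equivalently, no play is
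accepted by the product
$$\ar=\ar_\sr\times\ar_{\neg\psi}=(Q,\Sigma,\delta,E,I,F),$$
which recognizes the bad behaviors. The \emph{control problem} of an
architecture is:

\smallskip
\noindent{\bf input:} a system and an $\LTL{\w^k}$ formula $\psi$.\\
{\bf question:} is there a correct team?
\smallskip

\noindent
If there is, the instance is \emph{solvable}. For $n=1$ and $J_1=\{k-1\}$ this
is the problem of \cite{Cac06}, in the strategy formulation of its Section~3.
(That formulation, like ours, does not ask for idle loops on the empty
observation.) As in that paper we measure complexity in terms of $\ar$. Its
\emph{size} $N$ is the total number of actions, states, one-step transitions
and limit transitions.

\subsection{Degrees of Undecidability}

A \emph{real} is an element of $2^\w$. A sentence is $\Sigma^1_2$ if it has
the form $\exists z\forall y\,\theta$, where $z,y$ range over reals and
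$\theta$ is arithmetical. It is $\Sigma^2_1$ if it has the form
$\exists X_1\dots\exists X_m\,\theta$, where the $X_i$ range over sets of reals
and $\theta$ quantifies only over numbers and reals. A problem is complete for
one of these classes if it is many-one equivalent to the set of true sentences
of the class.

Observation sequences and runs are countable objects. So a team is coded by a
set of reals, and its correctness is expressed by quantifying over reals.
Hence the control problem of every architecture is in $\Sigma^2_1$.

\section{Solving the Problem for Small Overlap}\label{sec-upper}

\subsection{Summarizing a Block}

\paragraph{Facts.}
A \emph{fact} is a tuple $\varphi=(a,q,P,p,q')$, where the letter $a$ occurs
in $\delta$, where $q,p,q'\in Q$, and where $P$ is either $Q$ or the left side
of a limit transition. We call $a$ the \emph{first letter} of $\varphi$. The
set $\Phi$ of facts has size polynomial in $N$. A word $w$ \emph{satisfies}
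$\varphi$ if $w(0)=a$ and there is a path $r$ on $w$ from $q$ to $q'$ with
$$p\in\{r(\beta):\beta<|w|\}\subseteq P.$$
The fact is \emph{accepting} if $q\in I$ and $q'\in F$. Clearly $\ar$ accepts
a behavior if and only if the behavior satisfies an accepting fact.

For facts $\varphi_m=(a_m,q_m,P_m,p_m,q'_m)$, $m<\w$, we write
$\varphi_0\varphi_1\cdots\vdash(a,q,P,p,q')$ if
\begin{itemize}
\item $a_0=a$, $q_0=q$, and $q'_m=q_{m+1}$ for all $m$;
\item $P_m\subseteq P$ for all $m$, and $p_m=p$ for some $m$;
\item there is a limit transition $P'\to q'$ such that $P_m=P'$ for almost
all $m$, and every state of $P'$ equals $p_m$ for infinitely many $m$.
\end{itemize}

\begin{lemma}\label{lem-comp}
Let $w_0,w_1,\dots$ be words of length $\w^j$. Then $w_0w_1\cdots$ satisfies
$\varphi$ if and only if there are facts $\varphi_m$ satisfied by $w_m$ with
$\varphi_0\varphi_1\cdots\vdash\varphi$.
\end{lemma}
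The proof is in the Appendix. For a sequence $\bar T=T_0T_1\cdots$ of subsets
of $\Phi$ and a set $Z\subseteq\Sigma^\w$, let $\Pi_Z(\bar T)$ be the set of
facts $\varphi$ such that $\varphi_0\varphi_1\cdots\vdash\varphi$ for some
$\varphi_m\in T_m$ whose first letters form a word of $Z$. We write $\Pi$ for
$\Pi_{\Sigma^\w}$. These operations are monotone for componentwise inclusion.

\paragraph{Knowledge.}
Controller $i$ is \emph{finished} at $j$ if $h_i\leq j$, and it \emph{crosses}
$j$ if $l_i<j<h_i$. In the rest of this section the overlap is at most $1$.
This means exactly that each $j$ is crossed by at most one controller.

A \emph{$j$-view} is the sequence of observations of this controller in a
$j$-block. A \emph{$j$-strategy} is a strategy for it on a single $j$-block.
If nobody crosses $j$, we agree that there is one $j$-view, common to all
words, and one $j$-strategy, obeyed by all words.

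Fix a team. For a $j$-strategy $g$ and a $j$-view $v$, let $K_j(g,v)$ be the
set of facts satisfied by some word of length $\w^j$ that has view $v$, obeys
$g$, and obeys the controllers finished at $j$. We write just $K_j$ for this
set when nobody crosses $j$. Thus $K_0$ is the set of facts satisfied by single
letters, and the team is correct if and only if $K_k$ contains no accepting
fact.

A \emph{$j$-plan} is a function $\pi$ from finite sequences of $j$-views to
$j$-strategies. For the controller crossing $j$, a strategy on a
$(j+1)$-block is the same thing as a $j$-plan. Given $j$-views
$\bar v=v_0v_1\cdots$, put
$$\kappa(\pi,\bar v)=\big(K_j(\pi(v_0\cdots v_{m-1}),v_m)\big)_{m<\w}.$$

In a $(j+1)$-block, a controller with $l_i=j$ deals only with the $\w$-word of
first letters of the $j$-blocks. Let $Z_j\subseteq\Sigma^\w$ be the set of such
words that obey all controllers with $J_i=\{j\}$. If the controller crossing
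$j+1$ has $l_i=j$, let $Z(g,u)$ be the set of such words that obey its
$(j+1)$-strategy $g$ and give it the view $u$. If nobody crosses $j+1$, let
$Z(g,u)=\Sigma^\w$.

\begin{lemma}\label{lem-rec}
Let $j<k$. If one controller crosses both $j$ and $j+1$, then
\begin{equation}\label{eq-A}
K_{j+1}(\pi,\bar v)=\Pi_{Z_j}(\kappa(\pi,\bar v)).
\end{equation}
Otherwise let $\pi$ be the strategy, in the team, of the controller crossing
$j$, or the unique $j$-plan if there is no such controller. Then
\begin{equation}\label{eq-B}
K_{j+1}(g,u)=\bigcup_{\bar v}\Pi_{Z_j\cap Z(g,u)}(\kappa(\pi,\bar v)).
\end{equation}
\end{lemma}
\begin{proof}
Cut a word of length $\w^{j+1}$ into $j$-blocks $w_m$ with $j$-views $v_m$. It
obeys $\pi$ and the controllers finished at $j$ if and only if each $w_m$ obeys
$\pi(v_0\cdots v_{m-1})$ and these controllers. Once $\bar v$ is fixed, the
conditions on different blocks are independent. Every other controller that is
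finished at $j+1$ or crosses $j+1$ has $l_i=j$. It constrains only the first
letters of the $w_m$, which are recorded in their facts. Now apply
Lemma~\ref{lem-comp}. \qed
\end{proof}

\paragraph{Forgetting the views.}
A $j$-strategy $g$ \emph{enforces} a set $G\subseteq2^\Phi$ if for every
$j$-view $v$ the set $K_j(g,v)$ is included in a member of $G$. Let $M_j$ be
the finite family of sets that some $j$-strategy enforces. An \emph{abstract
strategy} is a function $\sigma:(2^\Phi)^*\to M_j$. Its \emph{outcomes} are
the sequences $\bar T$ with $T_m\in\sigma(T_0\cdots T_{m-1})$ for all $m$.

\begin{lemma}\label{lem-abs}
(a) For every $j$-plan $\pi$ there is an abstract strategy all of whose
outcomes have the form $\kappa(\pi,\bar v)$.

(b) For every abstract strategy $\sigma$ there is a $j$-plan $\pi'$ such that
every $\kappa(\pi',\bar v)$ is componentwise included in an outcome of
$\sigma$.
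\end{lemma}
\begin{proof}
(a) We define $\sigma$ and attach views to its partial outcomes by induction.
Suppose that $v_0\cdots v_{m-1}$ is attached to $T_0\cdots T_{m-1}$, and let
$g=\pi(v_0\cdots v_{m-1})$. Put
$\sigma(T_0\cdots T_{m-1})=\{K_j(g,v): v\mbox{ a $j$-view}\}$, a set that $g$
enforces. For each member $T_m$ of this set choose $v_m$ with
$T_m=K_j(g,v_m)$. On other sequences $\sigma$ is arbitrary.

(b) For each $G\in M_j$ fix a $j$-strategy $g_G$ enforcing it, and a map $t_G$
from $j$-views to $G$ with $K_j(g_G,v)\subseteq t_G(v)$. In block $m$ the plan
$\pi'$ plays $g_G$, where $G=\sigma(T_0\cdots T_{m-1})$. After seeing $v_m$ it
records $T_m=t_G(v_m)$. \qed
\end{proof}

\subsection{Borel Strategies}

We use Novikov's separation theorem \cite[Theorem 28.5]{Kec95}: if countably
many coanalytic sets cover a Polish space, then they have pairwise disjoint
Borel subsets that still cover it.

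\begin{proposition}\label{prop-borel}
If the overlap is at most $1$, every solvable instance has a correct Borel
team, and the control problem is in $\Sigma^1_2$.
\end{proposition}
\begin{proof}
We show by induction on $j\leq k$ that there is a correct team such that
\begin{itemize}
\item[(i)] the controllers finished at $j$ have Borel strategies;
\item[(ii)] every $G\in M_j$ is enforced by a Borel $j$-strategy.
\end{itemize}
This is trivial for $j=0$, and for $j=k$ it gives a Borel team.

Assume it for some $j<k$. In the proof of Lemma~\ref{lem-abs}(b) take the
$g_G$ Borel. The condition $\varphi\in K_j(g_G,v)$ asserts the existence of a
word and a path with Borel properties, so it is analytic in $v$. Hence the sets
$$\{v:K_j(g_G,v)\subseteq T\},\qquad T\in G,$$
are coanalytic. They cover the space of $j$-views, so $t_G$ can be taken Borel
by Novikov's theorem. Then the plan $\pi'$ is Borel. Combining the two parts of
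the lemma, we obtain:
\begin{quote}
$(*)$ For every $j$-plan $\pi$ there is a Borel $j$-plan $\pi'$ such that each
$\kappa(\pi',\bar v')$ is componentwise included in some $\kappa(\pi,\bar v)$.
\end{quote}
The strategies of controllers with $J_i=\{j\}$ are Borel in any case, since
their arguments are finite sequences.

Suppose first that one controller crosses $j$ and $j+1$. Keep the team, for
which (i) holds at $j+1$. If $\pi$ enforces $G\in M_{j+1}$, then so does $\pi'$,
by $(*)$ and (\ref{eq-A}). This gives (ii).

In the other case the controller crossing $j$, if any, is finished at $j+1$.
Replace its strategy $\pi$ by $\pi'$, so that (i) holds at $j+1$. By $(*)$ and
(\ref{eq-B}), each set $K_{j+1}(g,u)$ can only shrink. The later equations of
Lemma~\ref{lem-rec} are monotone and do not mention this strategy. So $K_k$ can
only shrink, and the team is still correct. Condition (ii) is automatic, since
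here a $(j+1)$-strategy is trivial or has finite sequences as arguments. This
completes the induction.

A Borel team is described by countably many Borel codes, one for each
controllable action and each length of observation sequence. Being a Borel code
is a $\Pi^1_1$ property, and membership in the coded set has both a
$\Sigma^1_1$ and a $\Pi^1_1$ definition \cite[Ch.~25]{Jec03}. So the statement
``$z$ is such a list of codes, and no behavior obeying it has an accepting
run'' is $\Pi^1_1$, uniformly in the instance. Solvability says that such a $z$
exists. \qed
\end{proof}

\subsection{Disjoint Intervals}\label{sec-disjoint}

Suppose now that the overlap is $0$. After adding controllers without actions,
we may assume that $J_1,\dots,J_n$ partition the scales, in increasing order.

\paragraph{One controller at a time.}
Consider controller $i$ and write $l=l_i$, $h=h_i$. Nobody crosses $l$ or $h$.
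By Lemma~\ref{lem-rec}, the set $K_h$ depends only on $K_l$ and $f_i$, and it
is monotone in $K_l$. The equations still make sense if an arbitrary set
$K\subseteq\Phi$ is put in place of $K_l$. Write $K\to_i K'$ if some $f_i$ then
gives $K_h\subseteq K'$. By monotonicity, the instance is solvable if and only
if there is a chain
\begin{equation}\label{eq-chain}
K_0\to_1K^{(1)}\to_2\cdots\to_nK^{(n)}
\end{equation}
in which $K^{(n)}$ contains no accepting fact.

To decide $K\to_iK'$ we treat the controller as if it also crossed $h$, and
keep its view as an argument there. The equations become
$$K_{l+1}(g,u)=\Pi_{Z(g,u)}(KK\cdots),\qquad
K_{j+1}(\pi,\bar v)=\Pi(\kappa(\pi,\bar v))\quad(l<j<h).$$
The original $K_h$ is the union of the sets $K_h(f_i,v)$ over all $h$-views
$v$. Define $M_{l+1},\dots,M_h$ from these functions as before. Then
$K\to_iK'$ holds if and only if $\{K'\}\in M_h$.

\paragraph{Games.}
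For $j\in J_i$ and $G\subseteq2^\Phi$ we define a game of length $\w$ with
perfect information. Round $m$ produces a set $T_m\subseteq\Phi$.
\begin{itemize}
\item If $j=l$, the environment chooses $o\subseteq O_i$ and the controller
answers $c\subseteq C_i$. Then $T_m$ consists of the facts of $K$ whose first
letter $a$ has $a\cap O_i=o$ and $a\cap C_i=c$.
\item If $j>l$, the controller chooses a set in $M_j$, and the environment
chooses a member $T_m$ of that set.
\end{itemize}
The controller wins if $\bar T$ belongs to
$$W_G=\{\bar T:\Pi(\bar T)\mbox{ is included in a member of }G\}.$$
We have $G\in M_{j+1}$ if and only if the controller has a winning strategy.
For $j=l$ this restates the definition. For $j>l$ it follows from
Lemma~\ref{lem-abs}, whose proof treats $K_j$ as an arbitrary function, and
from the closure of $W_G$ under componentwise subsets.

The set $W_G$ is $\w$-regular. So the families $M_{l+1},\dots,M_h$ can be
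computed one after the other, and the existence of a chain (\ref{eq-chain}) is
decidable.

\begin{proposition}\label{prop-dec}
If the overlap is $0$, the control problem is decidable, and it is
\exptime-complete when the input is $\ar$. For every solvable instance a
correct finite-state team can be computed.
\end{proposition}
The bounds and the finite-state team are established in the Appendix. For a
fixed set of actions $N$ is at most exponential in $|Q|$. So the time is doubly
exponential in $|Q|$, as it is for the single controller of \cite{Cac06}.

\section{Lower Bounds and Classification}\label{sec-lower}

For $d\in\{1,2\}$, the \emph{basic architecture of depth $d$} has $k=d$ and two
controllers with $J_1=J_2=\{0,\dots,d-1\}$. A \emph{task} for it consists of
sets $\Act,C_1,C_2,O_1,O_2$ and an MSO-definable set $W$ of behaviors. A team
\emph{solves} the task if all its plays are in $W$.

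\begin{lemma}\label{lem-transfer}
Suppose that two controllers of an architecture have at least $d$ scales in
common. From a task of depth $d$ one can compute an instance for this
architecture that has a correct team if and only if some team solves the task.
The equivalence also holds for Borel teams, and $\ar_\sr$ accepts all
behaviors.
\end{lemma}
The proof is in the Appendix.

\subsection{One Common Scale}

By Kleene's normal form, a $\Sigma^1_2$ sentence can be effectively written as
\begin{equation}\label{eq-kleene}
\exists z\in2^\w\ \forall y\in(0^*1)^\w\ \exists m\geq1:\quad
\mr\mbox{ accepts }(z|m,\,y|m).
\end{equation}
Here $(0^*1)^\w$ codes the Baire space, $z|m$ is the prefix of length $m$, and
$\mr$ is a deterministic Turing machine that halts on all nonempty words over
$B=\{0,1\}^2$.

Let $\Gamma\supseteq B$ contain the tape symbols and the states of $\mr$, and
pad it so that its size is a power of two. A configuration is a word over
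$\Gamma$ with exactly one state. Write $u\leadsto u'$ if $u\in B^+$ and $u'$ is
the initial configuration on $u$, or if $u$ is a configuration and $u'$ is the
next one. This is a partial function. With the usual coding it changes lengths
by at most one and is recognized by a synchronous automaton.

We define a task of depth $1$. Controller~1 observes $x\in\Gamma^\w$, coded by
its observable actions, and produces $t,z\in2^\w$. Controller~2 observes an
independent word $x'$ and produces $t',z'$. The set $W$ is given by the
following MSO conditions.
\begin{enumerate}
\item $z=z'$.
\item If $x=x'$, then $t=t'$.
\item If $x|m\leadsto x'|m'$, then $t(m-1)=t'(m'-1)$.
\item If $x|m$ is an accepting configuration, then $t(m-1)=1$. If it is a
rejecting one, then $t(m-1)=0$.
\item If $x$ is the pair $(z,y)\in B^\w$ for some $y\in(0^*1)^\w$, then $t$
contains a $1$.
\end{enumerate}

\begin{proposition}\label{prop-one}
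Some team solves this task if and only if (\ref{eq-kleene}) is true.
\end{proposition}
\begin{proof}
Take a team that solves it. Since $x$ and $x'$ are independent, condition~1
forces $z$ to be the same in all plays. By condition~2 there is one function
$\tau:\Gamma^+\to\{0,1\}$ with $t(m-1)=\tau(x|m)$ and $t'(m-1)=\tau(x'|m)$. By
condition~3, $\tau$ is constant along $\leadsto$. As $\mr$ always halts,
condition~4 shows that for $u\in B^+$ we have $\tau(u)=1$ exactly when $\mr$
accepts $u$. Condition~5 now says that $z$ witnesses (\ref{eq-kleene}).

Conversely, let both controllers output a witness $z$. Let both use the
function $\tau$ that has value $1$ on the words from which iterating $\leadsto$
reaches an accepting configuration. All five conditions hold. \qed
\end{proof}

\subsection{Two Common Scales}

We now work in the basic architecture of depth $2$, and use only the positions
below $\w+\w$. The \emph{first stream} of an action is the real formed by its
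truth values on $[0,\w)$. Its \emph{second stream} is the real formed on
$[\w,\w+\w)$. We abbreviate $\tG{\w}(\psi\equ\psi')$ to $\psi\approx\psi'$.

\paragraph{Forcing perfect recall.}
A formula cannot check that a second stream repeats a first stream, because
only finitely much information crosses position $\w$ in an automaton.
Nevertheless it can force two controllers to repeat what they saw. For $e<d$,
let controller~1 observe $p_e$ and control $r_e$, and let controller~2 observe
$p'_e$ and control $r'_e$. Define
\begin{align*}
\rho_d=\bigwedge_{e<d}\Big[\ &(p_e\equ\tX{\w}r_e)\ \wedge\
\big(p_e\approx p'_e\ \imp\ \tX{\w}(r_e\approx r'_e)\big)\\
&\wedge\ \big((\tX{1}p_e)\approx p'_e\ \imp\
\tX{\w}((\tX{1}r_e)\approx r'_e)\big)\Big].
\end{align*}
Call a play \emph{quiet} if no observable action occurs from position $\w$ on.
A controller \emph{recalls} in a play if the second stream of each $r_e$
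(respectively $r'_e$) equals the first stream of $p_e$ (respectively $p'_e$).

\begin{lemma}\label{lem-recall}
A play in which both controllers recall satisfies $\rho_d$. If all plays of a
team satisfy $\rho_d$, then both controllers recall in all its quiet plays.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, let $x\in(2^\w)^d$ be the first
streams seen by controller~1. In a quiet play the second streams of the $r_e$
depend only on $x$; call them $\alpha(x)$. Define $\alpha'$ likewise for
controller~2, and let $\mathit{sh}$ delete the first bit of every stream.

Showing $x$ to both controllers gives $\alpha=\alpha'$, by the second conjunct.
Showing $x$ to controller~1 and $\mathit{sh}(x)$ to controller~2 gives
$\mathit{sh}(\alpha(x))=\alpha(\mathit{sh}(x))$, by the third. The first
conjunct says that $\alpha(x)(0)=x(0)$. Hence for every $m$
$$\alpha(x)(m)=\alpha(\mathit{sh}^m(x))(0)=x(m).$$
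So $\alpha$ and $\alpha'$ are the identity. \qed
\end{proof}

From position $\w$ on, each controller can output an arbitrary function of the
reals it has seen. Thanks to Lemma~\ref{lem-recall}, the specification can read
the argument and the value side by side. Two calls to such a function are
enough for all of $\Sigma^2_1$.

\begin{lemma}\label{lem-nf}
From a $\Sigma^2_1$ sentence $\theta$ one can compute $d,d'$ and an
$\w$-regular relation $R$ such that $\theta$ is equivalent to
$$\exists H:(2^\w)^d\to(2^\w)^{d'}\quad\forall x,x'\quad R(x,H(x),x',H(x')).$$
\end{lemma}
\begin{proof}
Represent the number $m$ by the real $0^m10^\w$. The set of numbers, zero,
successor and membership of a number in a real are then $\w$-regular. Quantify
addition and multiplication existentially, as functions on $2^\w$ that map
numbers to numbers and satisfy the recursion equations. Replace each set of
reals by a function, whose first output bit indicates membership. Then
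Skolemize, add dummy arguments, and bundle all the functions into one function
$S:(2^\w)^a\to(2^\w)^b$. The sentence becomes $\exists S\,\forall\bar y\,\chi$,
where $\chi$ is quantifier-free and its relation symbols are $\w$-regular.

Introduce a universally quantified tuple $u_e$ for the argument of each
occurrence of $S$, with the hypothesis that $u_e$ equals this argument. This
removes nested occurrences. Since $\w$-regular relations are effectively closed
under Boolean operations and quantification, we obtain
$$\exists S\ \forall u_1\dots u_m\quad R_0(u_1,S(u_1),\dots,u_m,S(u_m))$$
with $R_0$ $\w$-regular. Let $x=(u_1,\dots,u_m)$, write a value of $H$ as
$(v_1,\dots,v_m)$, and let $R$ be
$$R_0(u_1,v_1,\dots,u_m,v_m)\ \wedge\
\bigwedge_{e,e'}(u_e=u'_{e'}\imp v_e=v'_{e'}).$$
The second conjunct holds for all $x,x'$ exactly when $H$ has the form
$(u_1,\dots,u_m)\mapsto(S(u_1),\dots,S(u_m))$ for some $S$. \qed
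\end{proof}

\begin{proposition}\label{prop-two}
From a $\Sigma^2_1$ sentence $\theta$ one can compute a task of depth $2$ that
some team solves if and only if $\theta$ is true.
\end{proposition}
\begin{proof}
Take $d,d',R$ from Lemma~\ref{lem-nf}. Besides the actions of $\rho_d$, give
the controllers tuples $y$ and $y'$ of $d'$ controllable actions each. The task
has three requirements. First, $\rho_d$ holds. Second, if the tuples $p$ and
$p'$ have the same first streams, then $y$ and $y'$ have the same second
streams. Third, the second streams of $(r,y,r',y')$ satisfy $R$.

If $H$ exists, each controller, having seen $x$, outputs $x$ and $H(x)$. This
solves the task. Conversely, take a team that solves it. In quiet plays the
second streams of $y$ and $y'$ are functions $H(x)$ and $H'(x')$ of the
respective observations. The second requirement gives $H=H'$. By
Lemma~\ref{lem-recall}, the third gives $R(x,H(x),x',H(x'))$ for all $x,x'$.
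\qed
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm-main}
Fix an architecture.
\begin{enumerate}
\item If its overlap is $0$, the control problem is decidable, and
\exptime-complete when the input is $\ar$. Every solvable instance has a correct
finite-state team.
\item If its overlap is $1$, the control problem is $\Sigma^1_2$-complete.
Every solvable instance has a correct Borel team, but some solvable instance
has no correct finite-state team.
\item If its overlap is at least $2$, the control problem is
$\Sigma^2_1$-complete. Some solvable instance has no correct Borel team.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item is Proposition~\ref{prop-dec}. In the second, completeness and
the Borel teams come from Propositions~\ref{prop-borel} and~\ref{prop-one} with
Lemma~\ref{lem-transfer}. The plays of a finite-state team form an
MSO-definable set, so its correctness is decidable. The instances with a correct
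finite-state team are therefore recursively enumerable, and cannot be all the
solvable ones.

In the third item, completeness comes from Proposition~\ref{prop-two},
Lemma~\ref{lem-transfer} and the upper bound of Section~\ref{sec-model}. For
the last claim consider the following task of depth $2$. The controllers observe
reals $x$ and $x'$, and each outputs one bit at position $\w$. The bits must be
equal if $x=x'$, and different if $x$ and $x'$ differ in exactly one place.

A solution amounts to a function $\chi:2^\w\to\{0,1\}$ whose value changes
whenever one bit is flipped. It is well known that such a function exists but
is not Borel. To define one, choose a representative of each class modulo
finite differences, and take the parity of the number of differences from the
representative. A Borel $\chi$ would be constant on a comeager subset of some
cylinder. Flipping a bit beyond the stem is a homeomorphism of this cylinder,
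so the opposite value would also be taken on a comeager subset, which is
impossible. Lemma~\ref{lem-transfer} concludes. \qed
\end{proof}

\section{Example}\label{sec-example}

We give an explicit instance for the basic architecture of depth $2$. The
automaton $\ar_\sr$ accepts all behaviors, and
\begin{align*}
O_1&=\{p_0,p_1\}, & C_1&=\{r_0,r_1,s,b\},\\
O_2&=\{p'_0,p'_1\}, & C_2&=\{r'_0,r'_1,z\}.
\end{align*}
The specification is
\begin{align*}
\psi_{\mathrm{CH}}=\rho_2\wedge\tX{\w}\Big[\ \tF{\w}\tG{\w}\neg b\
&\wedge\ \big((s\wedge r_0\approx r'_0\wedge b\approx r'_1)\imp
z\approx r_1\big)\\
&\wedge\ \big((\neg s\wedge r_1\approx r'_0\wedge b\approx r'_1)\imp
z\approx r_0\big)\Big].
\end{align*}
Informally, controller~1 sees two reals. After the Zeno point it selects one of
them with $s$ and writes a finite hint with $b$. If controller~2 happens to have
seen the selected real and the hint, it must produce the other real.

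\begin{proposition}\label{prop-ch}
This instance is solvable if and only if $2^{\aleph_0}=\aleph_1$.
\end{proposition}
\begin{proof}
Let $\mu$ range over the countably many reals with finitely many $1$'s. We show
that both statements are equivalent to the existence of functions
$e_\mu:2^\w\to2^\w$ such that
\begin{equation}\label{eq-sier}
\forall x_0,x_1\ \exists\mu:\quad x_1=e_\mu(x_0)\ \mbox{ or }\ x_0=e_\mu(x_1).
\end{equation}

Take a correct team and consider only quiet plays. Both controllers recall, by
Lemma~\ref{lem-recall}. Let $e_\mu(x)$ be the second stream of $z$ when
controller~2 has seen $(x,\mu)$. When controller~1 has seen $(x_0,x_1)$, it
produces a value of $s$ at position $\w$ and a second stream $\mu$ of $b$.
Neither depends on what controller~2 sees. If $s$ is true, show $(x_0,\mu)$ to
controller~2; the formula gives $e_\mu(x_0)=x_1$. If $s$ is false, show it
$(x_1,\mu)$ and get $e_\mu(x_1)=x_0$.

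Conversely, given (\ref{eq-sier}), let both controllers recall. Controller~1
chooses $\mu$ and $s$ according to (\ref{eq-sier}). Controller~2 outputs
$e_\mu(x)$ if it has seen $(x,\mu)$, and anything if its second observation has
infinitely many $1$'s. This team is correct.

The equivalence of (\ref{eq-sier}) with CH is due to Sierpi\'nski \cite{Sie34},
and we recall the argument. Under CH, order $2^\w$ in type $\w_1$ and let the
$e_\mu(x)$ list the reals up to and including $x$. Conversely, assume
(\ref{eq-sier}) and take a set $Y$ of $\aleph_1$ reals closed under all
$e_\mu$. If some $x$ were outside $Y$, every member of $Y$ would have the form
$e_\mu(x)$, and $Y$ would be countable. So $Y=2^\w$. \qed
\end{proof}

\begin{corollary}\label{cor-ch}
Assume that ZFC is consistent. An architecture has an instance whose
solvability is equivalent to CH, provably in ZFC, if and only if its overlap is
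at least $2$.
\end{corollary}
\begin{proof}
For overlap at least $2$, use Proposition~\ref{prop-ch} and
Lemma~\ref{lem-transfer}. For a smaller overlap, Proposition~\ref{prop-borel}
shows in ZFC that solvability is equivalent to a $\Sigma^1_2$ sentence. By
Shoenfield's theorem, forcing does not change the truth of such a sentence,
whereas both CH and its negation can be forced \cite{Jec03}. \qed
\end{proof}

\section{Perspectives}

We have fixed the timing of the controllers and left their observations to the
input. One could fix both. Over $\w$, nested observation sets give
decidability. We do not know whether this survives even one limit step, when
the less informed of two controllers has to announce a bit at position $\w$.

For disjoint intervals our bounds match when the input is $\ar$. We have not
determined the exact complexity in the length of $\psi$. The succinct automata
of \cite{DN05} should be the right tool for this.

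\section*{Appendix}

\paragraph{Correctness of composition (Lemma~\ref{lem-comp}).}
Suppose that $\varphi_0\varphi_1\cdots\vdash\varphi$, and concatenate paths
witnessing the $\varphi_m$. The result stays in $P$ and visits $p$. Its cofinal
set at $\w^{j+1}$ consists of the states visited in infinitely many blocks,
and this set is exactly $P'$. So it can be completed by $P'\to q'$.

Conversely, let $r$ witness $\varphi$ and let $P'\subseteq P$ be its cofinal
set at $\w^{j+1}$. Then $P'\to q'$ is a transition. Let $a_m=w_m(0)$,
$q_m=r(\w^jm)$ and $q'_m=q_{m+1}$. Choose $m_0$ such that $p$ is visited in a
block before $m_0$, and only states of $P'$ are visited from block $m_0$ on.
Put $P_m=P$ for $m<m_0$ and $P_m=P'$ otherwise. Put $p_m=p$ in one block
$m<m_0$ that visits $p$. Each state of $P'$ is visited in infinitely many
blocks, so we can assign to these states pairwise disjoint infinite sets of
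blocks $m\geq m_0$ that visit them. In such a block let $p_m$ be the assigned
state, and in all remaining blocks let $p_m=q_m$. These facts are as required.

\paragraph{Correctness of the transfer (Lemma~\ref{lem-transfer}).}
Say that controllers 1 and 2 share the scales $j,\dots,j+d-1$. Give them the
actions of the task, and give no actions to the others. The positions
$\w^j\gamma$ with $\gamma<\w^d$ are ticks of both controllers and precede their
first restart. Let $W'$ be the MSO-definable set of behaviors whose restriction
to these positions is in $W$.

A team solving the task extends to a team with all plays in $W'$, by ignoring
the other ticks. Conversely, a team with all plays in $W'$ yields a solution of
the task when it is given empty observations at the other ticks. Both
constructions preserve Borel strategies.

It remains to express $W'$ by a formula. Compute an ordinal automaton for its
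complement, and add for each state $q$ an action $q$ that nobody observes or
controls. For $1\leq m\leq k$ and a set $P$ of states let
$$\mathit{cof}_m(P)=\bigwedge_{q\in P}\tG{\w^m}\tF{\w^m}q\ \wedge\
\bigwedge_{q\notin P}\neg\tG{\w^m}\tF{\w^m}q.$$
This formula holds at $\beta$ exactly when $P$ is the cofinal set at
$\beta+\w^m$. Every limit ordinal below $\w^k$ has this form with $m<k$. So
the limit transitions and the acceptance are expressed by
$$\bigwedge_{1\leq m<k}\tG{\w^k}\bigvee_{P\to q}
\big(\mathit{cof}_m(P)\wedge\tX{\w^m}q\big)\quad\wedge\quad
\bigvee_{P\to q,\ q\ \mathrm{final}}\mathit{cof}_k(P).$$
Add that exactly one state holds at each position, that the first one is
initial, and that one-step transitions are respected. Let $\psi$ be the negation
of this conjunction, and let $\ar_\sr$ accept all behaviors. The new actions are
hidden and unconstrained, so a team is correct for $\psi$ exactly when all its
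plays, without the new actions, are in $W'$.

\paragraph{Complexity (Proposition~\ref{prop-dec}).}
Below, ``polynomial'' refers to $N$, and ``exponential'' means
$2^{N^{O(1)}}$. We use standard constructions on $\w$-automata and parity games
\cite{GTW02}.

For each fact $\varphi$, the set $\{\bar T:\varphi\in\Pi(\bar T)\}$ is
recognized by a nondeterministic B\"uchi automaton over $2^\Phi$ with
polynomially many states. It guesses the facts $\varphi_m\in T_m$ and remembers
the last state $q'_m$ and whether $p$ has occurred. At some point it guesses a
transition $P'\to q'$, and from then on it checks the states of $P'$ in turn.
Determinize it to a parity automaton with exponentially many states and
polynomially many priorities.

Take the product of these automata over all $\varphi$. The set $\Pi(\bar T)$ is
determined by the pairs (fact, priority) seen infinitely often. There are
polynomially many pairs, so a latest appearance record for them gives a
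deterministic automaton $\dr$ of exponential size with two properties. Every
$W_G$ is a parity condition on $\dr$ with polynomially many priorities. The
states of $\dr$ visited infinitely often determine $\Pi(\bar T)$.

The games of Section~\ref{sec-disjoint} are thus parity games on the states of
$\dr$. The winning region is a nested fixpoint, of polynomial depth, of the
controllable predecessor operator. Plain iteration evaluates it with
exponentially many applications of this operator. For $j=l$ an application
takes exponential time. For $j>l$ we do not list $M_j$, which may be doubly
exponential. Since $M_j$ is closed under supersets, the controller can force
the next state into a set $Y$ from a state $s$ if and only if
$$\{T\subseteq\Phi:\dr\mbox{ goes from $s$ into $Y$ on the letter }T\}\in M_j.$$
So a membership test for $M_{j+1}$ needs exponential time and exponentially
many tests for $M_j$. The recursion has depth at most $k$, so each relation
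$K\to_iK'$ is decided in exponential time. There are exponentially many sets
$K$, and a chain (\ref{eq-chain}) is found by graph search.

For the lower bound, it is \exptime-hard to decide whether a player has an
observation-based winning strategy in a finite safety game of imperfect
information \cite{Rei84,BD08}. Code the observations and moves of such a game
by logarithmically many actions of controller~1, and give no actions to the
others. The automaton $\ar$ stores the current location. At each tick of
controller~1 it checks that the letter shows the observation of this location,
and makes a transition of the game under the chosen move. Between ticks it keeps
the location, using $l_1+1$ copies of it and $l_1$ limit transitions as in the
lifting of \cite{DN05}. Unsafe locations lead to an accepting sink, and there
is no other way to accept or to continue beyond position $\w^{l_1+1}$. This
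automaton has polynomial size, and a correct team exists exactly when the game
is won.

\paragraph{Finite memory (Proposition~\ref{prop-dec}).}
Consider a step $K\to_iK'$ of the chain (\ref{eq-chain}), and compute positional
winning strategies for the parity games above. For each $j\in J_i$ the
controller stores a goal $G_j\in M_{j+1}$ and the state $s_j$ of $\dr$ in the
current game for $G_j$. The top goal is $G_{h-1}=\{K'\}$. The controller also
stores the largest $j<h$ such that the current tick begins a $j$-block.

When a $j$-block begins, with $l<j<h$, the winning move at $s_j$ becomes the
goal $G_{j-1}$, and $s_{j-1}$ is set to the initial state. This is done in
decreasing order of $j$. At each tick the controller answers as in the game for
$G_l$ and updates $s_l$.

When a $j$-block ends, the cofinal set of memory states reveals $j$ and the data
that were constant during the block. It also reveals the values taken infinitely
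often by $s_{j-1}$. These determine $\Pi(\bar T)$ for the game just played, and
hence a member $T$ of $G_{j-1}$ that includes it. The limit transition updates
$s_j$ by the letter $T$ and starts the next $j$-block.

This is a deterministic ordinal automaton. By induction on $j$, it follows the
plan constructed in Lemma~\ref{lem-abs}(b) and enforces the goal $G_j$ on each
$(j+1)$-block. For $j=h-1$ this gives $K_h\subseteq K'$, as required.

\end{document}
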